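# A Short Proof of the Heavy-Traffic Moment Asymptotics for the First Idle Server in the $M/M/\infty$ Service System

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $L$ be the index of the first idle server found by a customer arriving at an $M/M/\infty$ system with ranked servers in equilibrium, and let $\lambda$ be the offered load. Eschenfeldt, Gross and Pippenger found the first two terms in the expansion of each fixed moment of $L$ as $\lambda\to\infty$. We give a short proof of their theorem, in which the logarithmic second term comes from a telescoping product. Carried out more precisely, the same argument gives the third term, which they left open.

**Keywords:** Queueing theory, Erlang loss formula, asymptotic expansions.

**Subject Classification:** 60K25, 90B22

## 1. Introduction

Customers arrive in a Poisson process of rate $\lambda$ at a row of servers $S_1,S_2,\ldots$. Each takes the idle server of least index and holds it for an exponential time of mean $1$, independently of everything else. Let $L$ be the index of the server taken by a customer who arrives in equilibrium. In his monograph on this system, Newell [N, p. 9] observed that $L$ is roughly uniform on $[1,\lambda]$ when $\lambda$ is large. Eschenfeldt, Gross and Pippenger [E1] made this precise by proving that, for each fixed integer $m\ge1$, as $\lambda\to\infty$,

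$$\mathrm{Ex}[L^m]=\frac{\lambda^m}{m+1}+\frac{m\,\lambda^{m-1}\log\lambda}{2}+O(\lambda^{m-1}).\tag{1.1}$$

It follows that $L/\lambda$ converges in distribution to the uniform law on $[0,1]$. (For the related problem of the last busy server, see Coffman, Kadota and Shepp [C] and Knessl [K].)

The proof in [E1], which appears again in [E2], is the only one known to us. It bounds $1/\Pr[L>l]$ on both sides by inclusion-exclusion, estimates three series, inverts the resulting expansion, and sums it term by term. We shall prove (1.1) without expanding $\Pr[L>l]$ at all. The deviations $r_l$ from the uniform approximation have the property that the product of the numbers $1+r_l$ telescopes, and a crude upper bound on each $r_l$ then suffices to evaluate their sum.

As a supplement, we shall show that, again for each fixed integer $m\ge1$,

$$\mathrm{Ex}[L^m]=\frac{\lambda^m}{m+1}+\lambda^{m-1}\left(\frac m2\log(2\pi\lambda)-mH_{m-1}-\frac12\right)+O(\lambda^{m-3/2}),\tag{1.2}$$

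where $H_k=\sum_{1\le j\le k}1/j$ and $H_0=0$. The term of order $\lambda^{m-1}$ was asked for in [E1, Section 5].

Let $N$ be a Poisson random variable with mean $\lambda$, and write $p_l=\Pr[N=l]=e^{-\lambda}\lambda^l/l!$ and $F_l=\Pr[N\le l]$. We have $L>l$ exactly when the arriving customer finds $S_1,\ldots,S_l$ busy, so Erlang's loss formula (see [N, p. 3]) gives

$$\Pr[L>l]=\frac1{D_l},\qquad\text{where}\quad D_l=\frac{F_l}{p_l}\qquad(l\ge0).\tag{1.3}$$

Throughout, $\lambda$ is large, $n=\lfloor\lambda\rfloor-1$, and implied constants depend only on the exponents involved. We shall use three textbook facts about $N$:

$$p_n=\frac{1+O(1/\lambda)}{\sqrt{2\pi\lambda}},\qquad F_n\to\frac12,\qquad \mathrm{Ex}[N^j]=O(\lambda^j)\quad(j=0,1,2,\ldots).\tag{1.4}$$

The first follows from Stirling's formula and the second from the central limit theorem. The third holds because $\mathrm{Ex}[N^j]$ is a polynomial of degree $j$ in $\lambda$.

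The recurrence for $D_l$ and the carried-load bounds used in Section 2 are classical in teletraffic theory; see for example [T, Section 2] and [Z, Sections 8.5–8.6]. From [E1] we retain the division into a "body" and a "tail", the partial summation, and the comparison of the tail with a Poisson moment. Here the body is $1\le l\le n$ and the tail is $l>n$. They are treated in Sections 2 and 3, and Section 4 completes the proof of (1.1). Section 5, which is not needed for (1.1), proves (1.2).

## 2. The Body

For $l\ge1$, put

$$r_l=\frac{\Pr[L=l]}{\Pr[L>l]}=\frac{D_l}{D_{l-1}}-1.$$

We shall show that, for $1\le l\le n$,

$$\Pr[L\ge l]=1-\frac l\lambda+r_l\qquad\text{and}\qquad 0\le r_l\le\frac1{\lambda-l},\tag{2.1}$$

and that

$$\sum_{1\le l\le n}r_l=\frac12\log\lambda+O(1).\tag{2.2}$$

Since $F_l=p_l+F_{l-1}$ and $p_l=(\lambda/l)\,p_{l-1}$, we have $D_l=1+(l/\lambda)D_{l-1}$. Dividing by $D_{l-1}$ gives the identity in (2.1).

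In equilibrium, the server $S_l$ is engaged at rate $\lambda\Pr[L=l]$ and released at rate $\Pr[S_l\text{ is busy}]\le1$. These rates are equal, so

$$\Pr[L=l]\le1/\lambda\qquad(l\ge1).\tag{2.3}$$

Hence $\Pr[L>l]\ge1-l/\lambda$, and the quotient of these two bounds gives the inequality in (2.1).

For (2.2), note that $D_0=1$, so that the product $\prod_{1\le l\le n}(1+r_l)$ telescopes to $D_n$. Since $0\le x-\log(1+x)\le x^2$ for $x\ge0$, the inequality in (2.1) gives

$$0\le\sum_{1\le l\le n}r_l-\log D_n\le\sum_{1\le l\le n}r_l^2\le\sum_{k\ge1}\frac1{k^2}<2.\tag{2.4}$$

By (1.4), $D_n=F_n/p_n\sim\sqrt{\pi\lambda/2}$, and (2.2) follows.

## 3. The Tail

We shall show that

$$\sum_{l>n}l^{m-1}\Pr[L\ge l]=O(\lambda^{m-1}).\tag{3.1}$$

For $l\ge n$ we have $F_l\ge F_n\ge1/3$ by (1.4), so

$$\Pr[L>l]=p_l/F_l\le3p_l.\tag{3.2}$$

The sum in (3.1) is therefore at most $3\,\mathrm{Ex}[(N+1)^{m-1}]=O(\lambda^{m-1})$.

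## 4. The Moments

We now deduce (1.1). Let $\Delta_m(l)=l^m-(l-1)^m$. Taking expectations in $L^m=\sum_{1\le l\le L}\Delta_m(l)$ and using (2.1), we obtain

$$\mathrm{Ex}[L^m]=\underbrace{\sum_{1\le l\le n}\Delta_m(l)\left(1-\frac l\lambda\right)}_{A}+\underbrace{\sum_{1\le l\le n}\Delta_m(l)\,r_l}_{B}+\underbrace{\sum_{l>n}\Delta_m(l)\Pr[L\ge l]}_{C}.\tag{4.1}$$

In the body, where $\lambda-l\ge1$, we have

$$\Delta_m(l)=m\,l^{m-1}+O(\lambda^{m-2})=m\,\lambda^{m-1}+O\bigl(\lambda^{m-2}(\lambda-l)\bigr),\tag{4.2}$$

both errors being zero when $m=1$. The first form, together with $\sum_{1\le l\le n}l^j=\lambda^{j+1}/(j+1)+O(\lambda^j)$, gives

$$A=\frac{\lambda^m}{m+1}+O(\lambda^{m-1}).$$

The second form, together with $0\le(\lambda-l)\,r_l\le1$ and (2.2), gives

$$B=m\,\lambda^{m-1}\sum_{1\le l\le n}r_l+O(\lambda^{m-1})=\frac{m\,\lambda^{m-1}\log\lambda}2+O(\lambda^{m-1}).$$

Finally, $0\le\Delta_m(l)\le m\,l^{m-1}$, so $C=O(\lambda^{m-1})$ by (3.1). This proves (1.1). ∎

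The central limit theorem is only a convenience in this proof, since any constant positive lower bound on $F_n$ would serve. Such a bound also follows from (2.1): taking $l=\lfloor\lambda-\sqrt\lambda\rfloor$ gives $p_n/F_n\le\Pr[L\ge l]=O(\lambda^{-1/2})=O(p_n)$.

## 5. The Next Term

To prove (1.2), we shall establish

$$A=\frac{\lambda^m}{m+1}-\frac{\lambda^{m-1}}2+O(\lambda^{m-2}),\tag{5.1}$$

$$B=m\,\lambda^{m-1}(\log D_n-H_{m-1})+O(\lambda^{m-3/2}),\tag{5.2}$$

$$C=-m\,\lambda^{m-1}\log F_n+O(\lambda^{m-3/2}).\tag{5.3}$$

Their sum is (1.2), because $\log D_n-\log F_n=-\log p_n=\frac12\log(2\pi\lambda)+O(1/\lambda)$ by (1.4).

For (5.1), let $\theta=\lambda-(n+1)\in[0,1)$. Summation by parts and the first two terms of the formula for a sum of powers give

$$\lambda A=\theta\,n^m+\sum_{1\le l\le n}l^m=\theta\,\lambda^m+\frac{(\lambda-\theta)^{m+1}}{m+1}-\frac{\lambda^m}2+O(\lambda^{m-1}).$$

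On expanding $(\lambda-\theta)^{m+1}$, the terms $\pm\theta\lambda^m$ cancel, leaving (5.1).

For (5.2), all sums over $l$ run over the body. Since $D_l$ increases with $l$, (2.3) gives $r_l=D_l\Pr[L=l]\le D_n/\lambda=O(\lambda^{-1/2})$. Using this bound when $\lambda-l\le\sqrt\lambda$, and (2.1) otherwise, we find $\sum r_l^2=O(\lambda^{-1/2})$. Thus (2.4) yields

$$\sum r_l=\log D_n+O(\lambda^{-1/2}).$$

Next put $e_l=1-(\lambda-l)r_l\ge0$. By (2.1),

$$\lambda\Pr[L=l]\le\lambda\,r_l\Pr[L\ge l]=1-e_l+\lambda r_l^2.$$

Summing, and using $\sum\Pr[L=l]=1-1/D_n$ and $n\le\lambda$, we obtain

$$\sum e_l\le\frac{\lambda}{D_n}+\lambda\sum r_l^2=O(\sqrt\lambda).$$

Factoring $\lambda^{m-1}-l^{m-1}$ gives

$$l^{m-1}r_l=\lambda^{m-1}r_l-(1-e_l)\sum_{1\le j\le m-1}\lambda^{m-1-j}\,l^{j-1}.$$

When this is summed over $l$, the terms containing $e_l$ contribute $O(\lambda^{m-3/2})$, while $\sum\lambda^{m-1-j}l^{j-1}=\lambda^{m-1}/j+O(\lambda^{m-2})$ for each $j$. Hence

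$$\sum l^{m-1}r_l=\lambda^{m-1}(\log D_n-H_{m-1})+O(\lambda^{m-3/2}).$$

By (4.2) and (2.2), $B$ differs from $m$ times this sum by $O(\lambda^{m-2}\log\lambda)$, which proves (5.2).

For (5.3), write $C=\sum_{l\ge n}\Delta_m(l+1)/D_l$, and replace $\Delta_m(l+1)$ by $m\lambda^{m-1}$. For $m=1$ this changes nothing. For $m\ge2$, the mean value theorem and (3.2) bound the change by

$$O\Bigl(\mathrm{Ex}\bigl[(|N-\lambda|+1)(N+\lambda)^{m-2}\bigr]\Bigr)=O(\lambda^{m-3/2}),$$

where we have used the Cauchy–Schwarz inequality, $\mathrm{Var}[N]=\lambda$ and (1.4). For $l\ge n$ we have $1-1/D_l=F_{l-1}/F_l$ and $1/D_l\le1/D_n=O(\lambda^{-1/2})$. Thus, uniformly in $l\ge n$,

$$\frac1{D_l}=\bigl(1+O(\lambda^{-1/2})\bigr)\log\frac{F_l}{F_{l-1}}.$$

Summed over $l>n$, these logarithms telescope to $-\log F_n$, which is bounded. The remaining term $1/D_n$ is $O(\lambda^{-1/2})$. Therefore $\sum_{l\ge n}1/D_l=-\log F_n+O(\lambda^{-1/2})$. This proves (5.3), and with it (1.2). ∎

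## 6. Conclusion

The term $\frac12\log\lambda$ in $\mathrm{Ex}[L]$ arises as the logarithm of the telescoping product $\prod_{1\le l\le n}(1+r_l)=D_n$. A second telescoping in the tail replaces $D_n$ by $1/p_n$, which is why Stirling's constant appears in the case $m=1$ of (1.2):

$$\mathrm{Ex}[L]=\frac\lambda2+\frac12\log(2\pi\lambda)-\frac12+O(\lambda^{-1/2}).$$

We have not addressed the further question, also raised in [E1], of a complete asymptotic expansion.
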